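# Lower Bounds on Convergence Conditions for the Fixed-Point Minimum Error Entropy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fixed-point minimum error entropy (MEE) algorithm converges to a unique solution in an $l_1$-ball of radius $\beta$ once the kernel bandwidth $\sigma$ exceeds a threshold computed from the data. We ask how far this threshold can be lowered. We consider $m\to\infty$ uniform inputs and standard Gaussian noise, with radius $\beta\ge m$ and sample size $N\ge m^3$ polynomial in $m$, and $\sigma\ge1/\beta$. Here the known condition needs $\sigma$ of order at least $\beta m^{7/4}$. We give an explicit condition that needs only $2\beta/\sqrt{\log\beta}$, and we prove a lower bound of the same order. Precisely, for each large fixed $k$, the smallest bandwidth that can be certified from $m^k$ bounded averages over pairs of samples, read to accuracy $N^{-1/2}\log N$, is $\beta/(k\sqrt{\log\beta})$ up to absolute constants. Under a standard worst-case assumption on lattice problems, no polynomial-time test of any form certifies a bandwidth below $\beta^{1-\varepsilon}$. Yet for $N\ge\beta^{50}$ the iteration is, with high probability, a contraction for every $\sigma\ge1/\beta$. A three-sample example shows that the explicit condition can be asymptotically exact.

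**Keywords:** minimum error entropy (MEE); fixed-point algorithm; kernel bandwidth; lower bound; learning with errors

**MSC Codes:** 62B10; 68Q17

## 1. Introduction

The minimum error entropy (MEE) criterion fits a model by making the distribution of its errors as concentrated as possible [1]. For a linear model it is often optimized by a fixed-point iteration, each step of which is a weighted least-squares fit to the pairwise differences of the samples [2]. The only tuning parameter is the kernel bandwidth $\sigma$.

Zhang, Chen, Liu, Yuan and Principe [3] proved that this iteration is a contraction of an $l_1$-ball of sufficiently large radius $\beta$ when $\sigma$ exceeds a computable threshold. They observed convergence at much smaller bandwidths and left the search for a tighter condition to future work. Conditions of the same type are used for correntropy regression [4] and the MEE Kalman filter [5], and the analysis of gradient descent in [6] also assumes a large bandwidth. Statistical results, such as consistency of MEE [7] and uniqueness of stationary points for other nonconvex losses [8], assume a law for the data. They do not provide a condition to check on a given data set. To our knowledge, no lower bound is known on what a checkable convergence condition for MEE can achieve.

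We prove such bounds for the $m$-input version of the example in [3], with uniform inputs, Gaussian noise, and $\beta$ and $N$ polynomial in $m$. The threshold of [3] can be lowered to order $\beta/\sqrt{\log\beta}$. This order is optimal for conditions built from polynomially many pair averages read to about their sampling accuracy, and we determine how it depends on the number of averages. Assuming that lattice problems are hard, no polynomial-time condition gains a further power of $\beta$. With enough samples, however, the contraction persists down to $\sigma=1/\beta$. So a large part of the looseness cannot be removed by better estimates.

The lower bounds come from data that look like a sample from the model, but whose errors fall on an arithmetic progression at two hidden weight vectors. Each of these vectors produces a local minimum of the error entropy.

Several of our tools are borrowed. Hiding a nearly discrete direction in a distribution is the idea of [9,10], and proving certification hard by planting an undetectable obstruction follows [11,12]. Our class of conditions is a version of the statistical query model [13], and the orthogonality argument goes back to [14]. Polynomial certificates for the mass of slabs appear in [15,16]. The work specific to this paper is the planting of fixed points of the MEE map and the matching of the upper and lower bounds.

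Section 2 describes the algorithm and the model. Section 3 gives the convergence conditions, and Section 4 the lower bounds. Section 5 contains an example, and Section 6 concludes.

## 2. Fixed-Point MEE Algorithm

The data are $(X(i),d(i))\in\mathbb R^m\times\mathbb R$, $i=1,\dots,N$. For an ordered pair $i\ne j$ and a weight vector $W$, put

$$a=X(i)-X(j),\qquad b=d(i)-d(j),\qquad r_W=b-a^TW,\qquad \kappa_W=\exp\left(-\frac{r_W^2}{4\sigma^2}\right).$$

We write $\langle\cdot\rangle$ for the average over all such pairs. With a Gaussian Parzen window, minimizing the quadratic entropy of the errors amounts to maximizing $V(W)=\langle\kappa_W\rangle$. Suppose that $\lambda=\lambda_{\min}\langle aa^T\rangle>0$. The algorithm is $W_{t+1}=f(W_t)$, where

$$f(W)=R(W)^{-1}\langle\kappa_W\,ab\rangle,\qquad R(W)=\langle\kappa_W\,aa^T\rangle. \tag{1}$$

This is the map of [3], because the terms $i=j$ vanish and the normalizations cancel. Since $\nabla V=R(W)(f(W)-W)/(2\sigma^2)$, its fixed points are the critical points of $V$.

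Let $\mathcal B=\{W:\|W\|_1\le\beta\}$. The property established in [3] is

$$f(\mathcal B)\subseteq\mathcal B,\qquad \max_{W\in\mathcal B}\|\nabla f(W)\|_1<1, \tag{2}$$

where the matrix norm is the maximum absolute column sum. It implies convergence from every point of $\mathcal B$ to a unique fixed point in $\mathcal B$. Our positive results establish (2). Our lower bounds apply even to conditions that guarantee only uniqueness.

The *model* consists of independent samples

$$d(i)=W_*^TX(i)+v(i),\qquad X(i)\sim\mathrm{Unif}[0,1)^m,\qquad v(i)\sim\mathcal N(0,1), \tag{3}$$

with $v(i)$ independent of $X(i)$. We fix an integer $c\ge3$ and assume

$$m\le\beta\le m^c,\qquad m^3\le N\le m^c,\qquad \|W_*\|_1\le\beta/2. \tag{4}$$

Except in Theorem 1 and Section 5, (4) is in force and $m$ is sufficiently large. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. The symbol $\mathbb E$ denotes expectation under (3), and $\nu=b-a^TW_*$. A *truncated* sample has its entries rounded down to multiples of $2^{-m}$.

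A data set of size $N$ is *admissible* if $X(i)\in[0,1)^m$ and $|d(i)-W_*^TX(i)|\le\log m$ for all $i$. A model sample is admissible w.h.p.

A *statistic* is a measurable function $g$ of two samples with $|g|\le1$. For independent, identically distributed samples, Hoeffding's inequality for U-statistics [17] gives

$$\Pr\big(|\langle g\rangle-\text{mean of }g|>t\big)\le2\exp(-Nt^2/5). \tag{5}$$

**Definition 1.** Let $\tau=N^{-1/2}\log N$. A data set *matches* the model on a family $\mathcal G$ of statistics if $|\langle g\rangle-\mathbb Eg|\le\tau$ for all $g\in\mathcal G$. The family *certifies* $\sigma$ if, for every admissible data set that matches the model on $\mathcal G$, the map $f$ is defined and has at most one fixed point in $\mathcal B$.

The statistics may depend on $\sigma$, $\beta$, $N$ and $W_*$, and they need not be computable. To interpret the definition, take any sufficient condition for uniqueness that is a statement about polynomially many averages $\langle g\rangle$. The condition of [3] is of this kind: after scaling, it involves $O(m^2)$ of them. Suppose that, with probability at least $1/2$, a model sample satisfies the condition even when each average is changed by up to $2\tau$. By (5) a model sample matches w.h.p. Hence every matching data set satisfies the condition, and its statistics certify $\sigma$. Some tolerance is needed in such a definition, because exact averages can encode the digits of the data.

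## 3. Convergence of the Fixed-Point MEE

We begin with a condition that is valid for arbitrary data.

**Theorem 1.** *Let $A=\max\|a\|_\infty$ and $M=\max(|b|+\beta\|a\|_\infty)$, the maxima being over all pairs. Let $\Lambda>0$ satisfy $R(W)\succeq\Lambda I$ on $\mathcal B$; one may always take*

$$\Lambda=\lambda\exp\left(-M^2/4\sigma^2\right). \tag{6}$$

*For any $\bar W\in\mathbb R^m$, put $\omega=\sqrt{m\langle r_{\bar W}^2\rangle/\Lambda}$. If*

$$\|\bar W\|_1+\omega\le\beta\qquad\text{and}\qquad \alpha:=\frac{AM\omega}{2\sigma^2}<1, \tag{7}$$

*then (2) holds, with $\|\nabla f\|_1\le\alpha$ on $\mathcal B$.*

**Proof.** Let $W\in\mathcal B$. Then $|r_W|\le M$, which justifies (6). For any real function $y$ on the pairs, the vector $u=R^{-1}\langle\kappa_Way\rangle$ satisfies

$$u^TRu=\langle\kappa_W(u^Ta)y\rangle\le(u^TRu)^{1/2}\langle\kappa_Wy^2\rangle^{1/2}.$$

Therefore

$$\|u\|_1\le\sqrt{m\langle\kappa_Wy^2\rangle/\Lambda}. \tag{8}$$

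Taking $y=r_{\bar W}$ gives $\|f(W)-\bar W\|_1\le\omega$, so $f(W)\in\mathcal B$. Differentiating the identity $\langle\kappa_W\,a\,r_{f(W)}\rangle=0$ in the $s$-th weight gives

$$\partial_sf(W)=\frac1{2\sigma^2}R^{-1}\langle\kappa_W\,a\,a_s\,r_W\,r_{f(W)}\rangle.$$

Since $f(W)$ is a weighted least-squares solution, $\langle\kappa_Wr_{f(W)}^2\rangle\le\langle\kappa_Wr_{\bar W}^2\rangle\le\langle r_{\bar W}^2\rangle$. Now (8) yields $\|\partial_sf\|_1\le\alpha$. □

For admissible data, $A\le1$, $M\le2\beta$ and $\langle\nu^2\rangle\le4\log^2m$. Suppose in addition that, for some constant $c_1>0$,

$$\|\bar W\|_1\le\frac{2\beta}3,\qquad\langle r_{\bar W}^2\rangle\le\langle\nu^2\rangle,\qquad\Lambda\ge c_1\beta^{-1/2},\qquad\sigma\ge\frac{c_1\beta}{\sqrt{\log\beta}}. \tag{9}$$

Then $\omega=O(\beta^{3/4}\log\beta)$ and $\alpha=O(\beta^{-1/4}\log^2\beta)$, so (7) holds.

**Corollary 1.** *For a model sample, truncated or not, the following holds w.h.p. Condition (7), with (6) and $\bar W=\langle aa^T\rangle^{-1}\langle ab\rangle$, is satisfied for all $\sigma\ge2\beta/\sqrt{\log\beta}$. The condition of [3, Theorem 2] fails for all $\sigma\le\beta m^{7/4}/10$.*

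**Proof.** We have $\mathbb E\,aa^T=I/6$ and $m\tau\to0$. By (5), w.h.p. the data are admissible and $\lambda\ge1/7$. Inequality (8) with unit weights and $y=\nu$ gives $\|\bar W-W_*\|_1\le2\sqrt{7m}\log m$. For the stated bandwidths, (6) gives $\Lambda\ge\beta^{-1/4}/7$. Thus (9) holds.

The condition of [3] requires $\psi(\sigma)<1$, where $\psi$ is defined in Equations (22) and (23) of that paper. Keeping only the term in $\beta^2$ and bounding the exponentials by one, we get

$$\psi(\sigma)\ge\frac{\beta^2\sqrt m\,\langle\|a\|_1^3\|a\|_\infty\rangle}{2\sigma^2\lambda}. \tag{10}$$

Since $\|a\|_\infty\le1$, we have $\|a\|_1^3\|a\|_\infty\ge\|a\|_2^6$. Jensen's inequality gives $\langle\|a\|_2^6\rangle\ge(m\lambda)^3$. Hence $\psi(\sigma)\ge\beta^2m^{7/2}/(98\sigma^2)$. □

The next two theorems use the following property of the model.

**Lemma 1.** *For $W\in\mathcal B$ and $\|w\|_2=1$, let $H(t)=\mathbb E[\mathbf 1\{|r_W|\le t\}(w^Ta)^2]$. Then $H(st)\le s^4H(t)$ for $s\ge1$, and $H(t)\ge\frac17(t/2\beta)^4$ for $0<t\le2\beta$.*

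**Proof.** The vector $(a,\nu)$ has an even log-concave density, and $(r_W,w^Ta)$ is its image under a linear map onto $\mathbb R^2$. Marginals of log-concave densities are log-concave [18], so this image has an even log-concave density $p$. Thus $p(sx)\le p(x)$ for $s\ge1$, and

$$H(st)=s^4\int_{|x_1|\le t}x_2^2\,p(sx)\,dx\le s^4H(t).$$

If $|\nu|\le\beta/2$, then $|r_W|\le2\beta$. So $H(2\beta)\ge\Pr(|\nu|\le\beta/2)/6\ge1/7$, and the second claim follows from the first. □

We first show that, with enough samples, the contraction holds far below the bandwidth of Corollary 1. The proof is a population-to-sample argument of the kind used in [8].

**Theorem 2.** *If $N\ge\beta^{50}$, then w.h.p. a model sample, truncated or not, satisfies (2) for all $\sigma\ge1/\beta$.*

**Proof.** By Corollary 1 we may assume $\sigma\le\beta$. Put $U=W-W_*$ and $\theta=1/(1+\sigma^2)$. Then

$$f(W)=(1-\theta)W_*+\theta W+R^{-1}G,\qquad G=\langle\kappa_W\,a\,(\nu-\theta a^TU)\rangle. \tag{11}$$

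Given $a$, the density of $\nu$ multiplied by $\kappa_W$ is proportional to $\exp(-\nu^2/4-(\nu-a^TU)^2/4\sigma^2)$. This is a Gaussian function centered at $\theta a^TU$. Hence $\mathbb EG=0$ for every $W$, and also $\mathbb E\,\partial_sG=0$.

We have $\nu-\theta a^TU=r_W+(1-\theta)a^TU$, together with

$$\kappa_W|r_W|\le\sigma,\qquad\kappa_Wr_W^2\le2\sigma^2,\qquad|\partial_s\kappa_W|\le\frac1{2\sigma},\qquad\frac{1-\theta}\sigma\le\frac12.$$

So on $\mathcal B$ the entries of $R$, $G$ and $\partial_sG$ are averages of functions of size $O(\beta)$, and $\|\partial_sR\|_1\le\beta^2$. These functions are Lipschitz in $(W,\sigma)$ and in the data, with constant $\beta^{O(1)}$.

Take a net of $\mathcal B\times[1/\beta,\beta]$ whose mesh is a sufficiently small power of $\beta$. It has $\exp(O(m\log\beta))$ points. By (5), at a net point each entry is within $\beta^{-23}/2$ of its mean, except with probability $\exp(-\Omega(\beta^2))$. Therefore w.h.p. all entries are within $\beta^{-23}$ of their means for all $(W,\sigma)$, before and after truncation.

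By Lemma 1, $w^T(\mathbb ER)w\ge e^{-1/4}H(1/\beta)\ge\beta^{-8}/150$ for unit $w$. Thus $\|R^{-1}\|_1=O(\beta^{17/2})$, while $\|G\|_1$ and $\|\partial_sG\|_1$ are at most $\beta^{-22}$. It follows that both $R^{-1}G$ and

$$\partial_s(R^{-1}G)=R^{-1}\partial_sG-R^{-1}(\partial_sR)R^{-1}G$$

have $l_1$-norm $O(\beta^{-3})$. By (11),

$$\|f(W)\|_1\le\beta-(1-\theta)\beta/2+O(\beta^{-3}),\qquad\|\nabla f(W)\|_1\le\theta+O(\beta^{-3}).$$

Since $1-\theta\ge1/(2\beta^2)$, (2) follows. □

Higher moments improve the constant in Corollary 1.

**Theorem 3.** *For each fixed integer $k\ge60$ there is a family $\mathcal G$ of at most $m^k$ statistics such that every admissible data set matching the model on $\mathcal G$ satisfies (2) for all*

$$\sigma\ge\frac{300\,\beta}{k\sqrt{\log\beta}}.$$

**Proof.** Let $h$ be the largest odd integer with $8h-3\le k$. Then $k\le8h+12\le10h$. Put $\chi=\mathbf 1\{|\nu|\le\beta/2\}$, which equals one on admissible data. Let $\mathcal G$ consist of the products of $\chi$ with the monomials of degree at most $8h-4$ in $a_1,\dots,a_m,\nu/\beta$. There are at most $(m+2)^{8h-4}\le m^k$ of them.

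Since $h$ is odd, $\Phi(x)=\sin(h\arcsin x)/(hx)$ is a polynomial of degree $h-1$. It satisfies $|\Phi(x)|\le\min(1,1/|hx|)$ on $[-1,1]$, and $\Phi(x)\ge2/\pi$ for $|x|\le1/h$. For $W\in\mathcal B$ set

$$t_0=\frac{2\beta}h,\qquad y=\frac{r_W}{t_0},\qquad P_W=\left(1-\frac{y^2}{400}\right)\Phi(y/h)^8.$$

When $\chi=1$ we have $|y/h|\le1$, and hence

$$y^2\Phi(y/h)^8\le\min(1,|y|^{-6})=\int_1^\infty6s^{-7}\mathbf 1\{|y|\le s\}\,ds.$$

For a unit vector $w$ it follows that

$$\begin{aligned}\mathbb E[\chi P_W(w^Ta)^2]&\ge\left(\frac2\pi\right)^8\big(H(t_0)-m\Pr(\chi=0)\big)-\frac1{400}\int_1^\infty6s^{-7}H(st_0)\,ds\\&\overset{(a)}\ge\left[\left(\frac2\pi\right)^8-\frac3{400}\right]H(t_0)-o(1)\overset{(b)}\ge\frac1{420h^4},\end{aligned}$$

where (a) and (b) use the two parts of Lemma 1.

Each entry of $P_Waa^T$ is a polynomial of degree at most $8h-4$ in $(a,\nu/\beta)$. Because $\|W-W_*\|_1\le3\beta/2$, the sum of the absolute values of its coefficients is bounded in terms of $h$ alone. For matching data, $\langle P_Waa^T\rangle$ therefore differs from $\mathbb E[\chi P_Waa^T]$ by $O(m\tau)=o(1)$ in spectral norm, uniformly on $\mathcal B$.

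If $|y|>20$, then $P_W\le0$. If $|y|\le20$, then $P_W\le1$ and $r_W^2/4\sigma^2\le400\beta^2/(h\sigma)^2\le\frac12\log\beta$. In both cases $\kappa_W\ge\beta^{-1/2}P_W$. Hence $R(W)\succeq\beta^{-1/2}I/(500h^4)$ on $\mathcal B$, and (9) holds with $\bar W=W_*$. □

## 4. Lower Bounds on Convergence Conditions

We now construct data with several fixed points. Let

$$n\le\frac{m-2}2,\qquad z\in\mathbb Z^n,\qquad2\le\|z\|_1\le K-1,\qquad K\le\sqrt m,\qquad L=\frac\beta{4K},$$

where $K$ is an integer. Note that $L\ge1$. Draw $(Y,Y',Y'')$ uniformly from $[0,1)^n\times[0,1)^n\times[0,1)^{m-2n-2}$ and, independently, $v\sim\mathcal N(0,1)$. With $\{\cdot\}$ denoting the fractional part, put

$$X=\big(Y,\ Y',\ Y'',\ \{z^TY+v/L\},\ \{z^TY'+v/L\}\big),\qquad d=W_*^TX+v. \tag{12}$$

A *planted sample* consists of $N$ independent copies of (12). Define

$$W^{(1)}=W_*+L(-z,0,0,1,0),\qquad W^{(2)}=W_*+L(0,-z,0,0,1).$$

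Both vectors have $l_1$-norm at most $3\beta/4$. The errors at these vectors are $LJ$ and $LJ'$ respectively, where

$$J=\lfloor z^TY+v/L\rfloor,\qquad J'=\lfloor z^TY'+v/L\rfloor.$$

**Lemma 2.** *W.h.p., uniformly in $n$, $z$ and $K$, a planted sample has the following property. For every data set whose entries differ from it by at most $\beta^{-10}$, and every $\sigma$ with*

$$\frac1\beta\le\sigma\le\frac\beta{72K\sqrt{\log\beta}}, \tag{13}$$

*the map $f$ is defined and has two distinct fixed points in $\mathcal B$. They are local maximizers of $V$, within Euclidean distance $\beta^{-2}$ of $W^{(1)}$ and $W^{(2)}$ respectively.*

**Proof.** The two balls of radius $\beta^{-2}$ are disjoint and lie in $\mathcal B$. By symmetry it suffices to treat $W^{(1)}$.

*Step 1: pairs with equal $J$ vary in every direction.* Take two independent copies of (12), and let $\Delta$ denote the difference between them. We claim that every unit vector $w$ satisfies

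$$\Pr\big(\Delta J=0,\ |w^Ta|>\beta^{-5}\big)\ge p_0:=\frac1{72(K+1)}. \tag{14}$$

Let $E$ be the event that $\Delta J=0$, $\Delta J'\ne0$, and both values of $v$ lie in $[0,1]$. We have $\Pr(v\in[0,1])>1/3$, and on this event each of $J$ and $J'$ is confined to $K+1$ consecutive integers. By the Cauchy–Schwarz inequality, the first and third requirements of $E$ hold together with probability at least $1/(9(K+1))$.

The variable $z^TY'$ falls in any given unit interval with probability at most $3/4$. To see this, condition on all but one coordinate with $|z_t|\ge2$, or on all but two coordinates with $|z_t|=1$. Since $Y'$ is independent of $(Y,v)$, we get $\Pr(E)\ge2p_0$.

Write $T=(Y,Y',Y'',v)$. By (12),

$$w^TX=\ell^TT-w_{m-1}J-w_mJ',$$

where $(\ell_1,\dots,\ell_{m-2})=(w_1,\dots,w_{m-2})+(w_{m-1}z,w_mz,0)$ and $\ell_{m-1}=(w_{m-1}+w_m)/L$. Consequently

$$1\le\|w\|_1\le\sum_{t\le m-2}|\ell_t|+K(|w_{m-1}|+|w_m|)\le\frac\beta4\|\ell\|_1+2K|w_m|. \tag{15}$$

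On $E$ we have $w^Ta=\ell^T\Delta T-w_m\Delta J'$, with $\|\Delta T\|_\infty\le1$ and $1\le|\Delta J'|\le K$.

If $\|\ell\|_1\le1/(2\beta)$, then (15) gives $|w_m|\ge7/(16K)\ge1/\beta$. So $|w^Ta|\ge1/(2\beta)$ throughout $E$, and (14) holds.

Otherwise $\|\ell\|_\infty\ge1/(2\beta^2)$. The coordinates of $\Delta T$ are independent with densities at most one, so $\ell^T\Delta T$ has density at most $2\beta^2$. Summing over the $2K$ possible values of $\Delta J'$ gives

$$\Pr\big(E,\ |w^Ta|\le\beta^{-5}\big)\le2K\cdot2\beta^{-5}\cdot2\beta^2\le p_0.$$

This proves (14).

*Step 2: passage to the sample.* Let $\mathcal S$ be the set of pairs of the planted sample with equal $J$. Take a $\beta^{-6}$-net of the unit sphere with $\exp(O(m\log\beta))$ points. Since $Np_0^2=\Omega(m^2)$, (5) shows that w.h.p., at every net point, the event in (14) holds for a fraction at least $p_0/2$ of the pairs.

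Moving from a net point to a nearby unit vector, and perturbing the data by $\beta^{-10}$, changes $w^Ta$ by $o(\beta^{-5})$. Hence every data set in the statement satisfies

$$\langle\mathbf 1_{\mathcal S}\,aa^T\rangle\succeq\frac{p_0}8\beta^{-10}I\succeq\beta^{-12}I. \tag{16}$$

In particular, $f$ is defined.

*Step 3: a local maximum.* In the perturbed data, $r_{W^{(1)}}$ is within $2\beta^{-9}$ of $L\Delta J$. Using $e^{-t}\ge1-t$ on $\mathcal S$, we obtain

$$V(W^{(1)})\ge\langle\mathbf 1_{\mathcal S}\rangle-\beta^{-18}/\sigma^2. \tag{17}$$

Let $W=W^{(1)}+u$ with $\|u\|_2=\beta^{-2}$. Then $|a^Tu|+2\beta^{-9}\le1/\beta$ for every pair. So $|r_W|\le\sigma$ on $\mathcal S$, and $|r_W|\ge L/2$ off $\mathcal S$. By (16),

$$\langle\mathbf 1_{\mathcal S}r_W^2\rangle^{1/2}\ge\beta^{-8}-2\beta^{-9}\ge\beta^{-8}/2.$$

Now $e^{-t}\le1-t/2$ on $[0,1]$, and (13) gives $L\ge18\sigma\sqrt{\log\beta}$. Therefore

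$$V(W)\le\langle\mathbf 1_{\mathcal S}\rangle-\frac{\beta^{-16}}{32\sigma^2}+e^{-L^2/16\sigma^2}\le\langle\mathbf 1_{\mathcal S}\rangle-\frac{\beta^{-16}}{32\sigma^2}+\beta^{-20}. \tag{18}$$

Since $\sigma\le\beta$, (17) and (18) give $V(W)<V(W^{(1)})$. The maximum of $V$ over the closed ball is thus attained in its interior, at a fixed point of $f$. □

We shall use a slightly noisy version of (12). Put $\delta=m^{-11c}$. Suppose that errors of size at most $\delta$, with arbitrary dependence, are added inside the two fractional parts, and that $d=W_*^TX+v$ is recomputed. Each original fractional part is uniform on $[0,1)$. So, with probability at least $1-4N\delta$, no argument crosses an integer. Every entry then changes by at most $\beta\delta/2\le\beta^{-10}/2$, and Lemma 2 applies. We call the result a *noisy planted sample*.

The first lower bound needs no complexity assumption.

**Theorem 4.** *Fix an integer $k\ge50c$. For every family $\mathcal G$ of at most $m^k$ statistics there is an admissible data set that matches the model on $\mathcal G$, and for which $f$ has at least two fixed points in $\mathcal B$ at every bandwidth*

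$$\frac1\beta\le\sigma\le\frac\beta{144\,k\sqrt{\log\beta}}.$$

*Consequently, if $\sigma_k$ is the infimum of the bandwidths $\sigma\ge1/\beta$ certified by some family of at most $m^k$ statistics, then*

$$\frac1{144}\cdot\frac\beta{k\sqrt{\log\beta}}\le\sigma_k\le300\cdot\frac\beta{k\sqrt{\log\beta}}. \tag{19}$$

**Proof.** Take $n=\lfloor m/2\rfloor-1$ and $K=2k$. Let $\mathcal Z$ be the set of vectors in $\{0,1\}^n$ with $2k-1$ ones. For $z\in\mathcal Z$, let $\mathbb E_z$ refer to the noisy planted law with independent errors uniform on $[-\delta,\delta]$. The density of one such sample with respect to the model is

$$D_z=\phi(x_{m-1}-z^TY-v/L)\,\phi(x_m-z^TY'-v/L),$$

where $x_{m-1},x_m$ are the last two inputs and $\phi(t)=(2\delta)^{-1}\mathbf 1\{\operatorname{dist}(t,\mathbb Z)\le\delta\}$.

Under the model, the two arguments of $\phi$ are independent and uniform modulo one, given $(Y,Y',v)$. For $z\ne z'$, the variables $(z-z')^TY$ and $(z-z')^TY'$ are also independent and uniform modulo one. Hence the four arguments in $D_zD_{z'}$ are independent and uniform modulo one. This gives

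$$\mathbb E\,D_zD_{z'}=1\quad(z\ne z'),\qquad\mathbb E\,D_z^2=(2\delta)^{-2}.$$

The functions $D_z\otimes D_z-1$ of two samples are therefore orthogonal, with squared norms at most $(2\delta)^{-4}$. For any statistic $g$, Bessel's inequality yields

$$\sum_{z\in\mathcal Z}(\mathbb E_zg-\mathbb Eg)^2\le(2\delta)^{-4}.$$

So $|\mathbb E_zg-\mathbb Eg|>\tau/2$ for at most $(2\delta)^{-4}(\tau/2)^{-2}\le m^{45c}$ vectors $z$. On the other hand,

$$|\mathcal Z|=\binom n{2k-1}>m^{k+45c}.$$

Hence some $z$ satisfies $|\mathbb E_zg-\mathbb Eg|\le\tau/2$ for all $g\in\mathcal G$.

Draw a noisy planted sample with this $z$. By (5), w.h.p. $|\langle g\rangle-\mathbb E_zg|\le\tau/2$ for all $g\in\mathcal G$, so the sample matches the model. W.h.p. it is also admissible and satisfies the conclusion of Lemma 2. Any outcome with these three properties proves the first assertion and the lower bound in (19). The upper bound is Theorem 3. □

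A convergence condition could also use the data in ways that are not averages. To cover this possibility, assume that $\beta$, $N$ and $W_*$ are rational and computable from $m$ in time $m^{O(1)}$.

**Definition 2.** A *test* for the bandwidth $\sigma=\sigma(m)$ is a randomized algorithm that reads a data set with entries in $2^{-m}\mathbb Z$ and has two properties for all large $m$:

1. If $f$ has at least two fixed points in $\mathcal B$, it accepts with probability at most $1/3$.
2. It accepts a truncated model sample with probability at least $2/3$.

Corollary 1 provides a polynomial-time test at $\sigma=2\beta/\sqrt{\log\beta}$.

We use the *learning with errors* (LWE) problem in dimension $n$ with prime modulus $q$. One is given pairs $(\mathbf y_i,y_i')\in\mathbb Z_q^n\times\mathbb Z_q$, with the $\mathbf y_i$ independent and uniform. The task is to distinguish the case where the $y_i'$ are also independent and uniform from the case

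$$y_i'=z^T\mathbf y_i+\xi_i\pmod q. \tag{20}$$

Here the entries of $z$ and the $\xi_i$ are independent centered Gaussians of variance $n$, rounded to the nearest integer.

We rely on the following published result. It is due to Regev [19, Theorem 1.1 and Section 4], combined with the reduction to short secrets in [20]. *Suppose that $n^2\le q\le n^{O(1)}$, and that a randomized polynomial-time algorithm distinguishes the two cases from polynomially many pairs, with advantage bounded away from zero. Then a polynomial-time quantum algorithm solves the approximate shortest vector problem GapSVP, within a factor $n^{O(1)}$, on every $n$-dimensional lattice.* The nonexistence of such a quantum algorithm is a standard assumption in lattice cryptography.

**Theorem 5.** *Fix $\varepsilon>0$ and let $1/\beta\le\sigma\le\beta^{1-\varepsilon}$. If there is a polynomial-time test for $\sigma$, then GapSVP can be solved within a polynomial factor in quantum polynomial time.*

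**Proof.** Fix an integer $t\ge\max(5,3/\varepsilon)$. Given $n$, put $m=n^t$, $K=n^2+1$ and $L=\beta/(4K)$. Let $q$ be the least prime above $m^{12c}$. For large $n$ we have $K\le\sqrt m$ and $\beta^\varepsilon\ge n^3\ge72K\sqrt{\log\beta}$, so (13) holds.

Take $2N$ LWE pairs, represented by integers in $[0,q)$. Draw $\mathbf u_i$ and $u_i'$ independently and uniformly from $[0,1)^n$ and $[0,1)$, and set

$$Y_i=(\mathbf y_i+\mathbf u_i)/q,\qquad Z_i=(y_i'+u_i')/q.$$

With fresh uniform vectors $Y_i''$ and standard Gaussians $v(i)$, form

$$X(i)=\big(Y_{2i-1},\ Y_{2i},\ Y_i'',\ \{Z_{2i-1}+v(i)/L\},\ \{Z_{2i}+v(i)/L\}\big),\qquad d(i)=W_*^TX(i)+v(i).$$

In the uniform case, $X(i)$ is uniform given $v(i)$, so this is exactly a model sample.

In case (20), $Z_i\equiv z^TY_i+\eta_i\pmod1$, where $\eta_i=(\xi_i+u_i'-z^T\mathbf u_i)/q$. W.h.p. $\|z\|_1\ge2$, and all entries of $z$ and all $\xi_i$ have absolute value at most $n$. Then $\|z\|_1\le K-1$ and $|\eta_i|\le(n^2+n+1)/q\le\delta$. Given $z$ and the $\xi_i$, the $Y_i$ are independent and uniform. Thus the data form a noisy planted sample.

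It remains to implement this in finite precision. By generating the continuous variables to $O(m)$ digits, we can w.h.p. compute every entry to within $4^{-m}$ in polynomial time. Indeed, in both cases the arguments of the fractional parts w.h.p. stay more than $4^{-m}$ away from the integers. We then truncate and run the test.

In the uniform case, each exact entry lies within $4^{-m}$ of $2^{-m}\mathbb Z$ with probability $O(2^{-m})$. So w.h.p. the input is the truncation of the exact model sample, and the test accepts with probability at least $2/3-o(1)$.

In case (20), the additional error is at most $2^{1-m}\le\beta^{-10}/2$. By Lemma 2, the input w.h.p. has two fixed points in $\mathcal B$, and the test accepts with probability at most $1/3+o(1)$.

This distinguishes the two cases with advantage $1/3-o(1)$ in time $n^{O(1)}$. The quoted result completes the proof. □

## 5. Illustrative Example

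The scale $\beta/\sqrt{\log\beta}$ can already be seen with a scalar input and the three samples

$$(X,d)=(0,0),\quad(1/\beta,1),\quad(1,0).$$

Up to sign, the pairs are $(a,b)=(1/\beta,1)$, $(1,0)$ and $(1-1/\beta,-1)$. Let $\beta\to\infty$ with $\sigma=s\beta/\sqrt{8\log\beta}$, where $s>0$ is fixed.

Suppose first that $s>1$, and apply Theorem 1 with $\bar W=0$ and (6). Here $A=1$, $M=\beta$, $\langle b^2\rangle=2/3$ and $\lambda\to2/3$. Hence $\omega=(1+o(1))\beta^{1/s^2}=o(\beta)$ and $\alpha\to0$, so (2) holds.

Suppose next that $s<1$, and choose $t\in(s,1)$. The value $f(W)$ is a positively weighted mean of the slopes $\beta$, $0$ and $-\beta/(\beta-1)$. Thus $f(-2)>-2$ and $f(\beta)<\beta$. At $W=0$ all three kernel values tend to one, so $f(0)\to-1/2$. At $W=t\beta$ the first kernel value tends to one, while the other two are $\beta^{-2t^2/s^2+o(1)}=o(\beta^{-2})$. So $f(t\beta)=(1+o(1))\beta>t\beta$. The sign of $f(W)-W$ therefore alternates at $-2,0,t\beta,\beta$, and $\mathcal B$ contains at least three fixed points.

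For these data the true threshold is $(1+o(1))\beta/\sqrt{8\log\beta}$, and Theorem 1 attains it, including the constant. By (10), the condition of [3] needs $\sigma\ge(1-o(1))\beta/\sqrt2$.

As a numerical instance, take $\beta=1000$. At $\sigma=100$ one finds $f(900)\approx997$, and there are at least three fixed points. At $\sigma=200$, Theorem 1 applies with $\omega\approx22.8$ and $\alpha<0.29$. The condition of [3] requires $\sigma>700$.

## 6. Conclusion

Table 1 collects the results for the model (3) under (4).

**Table 1.** Bandwidths at which convergence holds or can be certified, among $\sigma\ge1/\beta$.

| Type of guarantee | Bandwidth |
|---|---|
| Condition of [3] | needs $\sigma>\beta m^{7/4}/10$ |
| Explicit condition of Theorem 1 | holds for $\sigma\ge2\beta/\sqrt{\log\beta}$ |
| Best use of $m^k$ pair averages at accuracy $\tau$, for fixed $k\ge50c$ | threshold $\Theta\big(\beta/(k\sqrt{\log\beta})\big)$ |
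| Any polynomial-time test, if GapSVP is quantum-hard | impossible for $\sigma\le\beta^{1-\varepsilon}$ |
| Actual contraction, if $N\ge\beta^{50}$ | holds for all $\sigma\ge1/\beta$ |

The polynomial dependence on the dimension in the condition of [3] can be removed. The nearly linear dependence on $\beta$ cannot, within either class of conditions considered here, although with enough samples the algorithm itself does not need it.

These results are asymptotic, and the exponent $50$ has not been optimized. The lower bounds concern uniqueness in the whole ball, so they do not rule out guarantees for a specially chosen initial vector. It remains open whether a general polynomial-time test can improve on the order $\beta/\sqrt{\log\beta}$ by an unbounded factor $\beta^{o(1)}$.
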